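# GAP FUNCTIONS AND CHEBYSHEV CENTERS FOR SET-VALUED MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex regularized gap function studied by Tang and Huang contains a parameter $\beta$. Its stationary point is known to solve the variational inequality when $\beta$ does not exceed a modulus of strong pseudomonotonicity. We ask what this point does otherwise. In a Hilbert space, if a Minty solution exists and the gap function is finite somewhere for some $\beta>0$, the stationary point converges strongly as $\beta\downarrow0$ to a solution, which we identify. For a monotone mapping, the limit is the Chebyshev center of the solution set for every convex term with compact domain if and only if the mapping is paramonotone. On bounded domains, we find the best bound for the error caused by overestimating the modulus, and we prove the optimal rate $O(\beta)$ for monotone polyhedral problems in $\mathbb R^n$.

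*2020 Mathematics Subject Classification*: 90C33, 47J20, 47H05.

*Key words and phrases*: Mixed variational inequality, Gap function, Chebyshev center, Paramonotone mapping, Error bound.

## 1. INTRODUCTION

A gap function turns a variational inequality into a minimization problem. If the function is strongly convex, it has one minimizer, however many solutions the inequality has. This paper determines which solution such minimizers approach.

In what follows, $\mathbb H$ is a real Hilbert space, $\Phi:\mathbb H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, and $K=\operatorname{dom}\Phi$. The mapping $F:\mathbb H\rightrightarrows\mathbb H$ is upper semicontinuous with nonempty compact convex values. The set-valued mixed variational inequality asks for $x\in K$ and $u\in F(x)$ such that
$$\langle u,y-x\rangle+\Phi(y)-\Phi(x)\ge0\qquad\forall y\in K.\tag{1.1}$$
For $\beta\ge0$ and $\lambda>0$, Tang and Huang [14] considered
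$$h_\beta(x)=\sup_{y\in K,\ v\in F(y)}\{\langle v,x-y\rangle+\Phi(x)-\Phi(y)+\beta\|x-y\|^2\}\tag{1.2}$$
and its Moreau–Yosida regularization
$$\varphi_{h,\beta,\lambda}(x)=\inf_{z\in K}\{h_\beta(z)+\lambda\|x-z\|^2\}.\tag{1.3}$$
When $\Phi$ is the indicator function $\delta_K$, these functions were studied by Yamashita and Fukushima [15] for single-valued $F$ and by Fan and Wang [6] for set-valued $F$. Nesterov and Scrimali [12] used a function of the form (1.2) for strongly monotone problems.

By [14, Theorem 3.4], stationary points of (1.3) solve (1.1) if the problem is solvable and $F$ is $\Phi$-strongly pseudomonotone with a modulus $\mu\ge\beta$. For $\beta>0$ this excludes every problem with two solutions. Yet $h_\beta$ is strongly convex for every $F$. Whenever $h_\beta\not\equiv+\infty$, the function (1.3) therefore has exactly one stationary point $x_\beta$, which does not depend on $\lambda$. We ask:

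*Without strong pseudomonotonicity, does $x_\beta$ converge as $\beta\downarrow0$, and to which solution?*

Tikhonov regularization of a monotone problem selects the solution nearest to a prescribed point [4]. Charitha, Dutta and Luke [5] add a prescribed convex penalty to the dual gap function. In (1.2) neither a point nor a penalty is prescribed, because the quadratic term lies inside the supremum. To our knowledge, the resulting selection has not been studied. We prove the following.

- (i) If a Minty solution exists and $h_\beta\not\equiv+\infty$ for some $\beta>0$, then $x_\beta$ converges strongly to a solution $\bar x$. So does a gradient method for (1.3) with slowly vanishing $\beta$. No monotonicity is needed (Theorems 3.1 and 3.2).
- (ii) If, in addition, $F$ is monotone, then $\bar x$ is the limiting mean of the randomized approximate solutions of largest variance (Theorem 3.3).
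- (iii) A monotone $F$ is paramonotone if and only if, for every $\Phi$ with compact domain, $\bar x$ is the center of the smallest ball containing the solution set (Theorem 3.4).
- (iv) For bounded $K$, growth conditions give explicit error bounds. One of them is the best possible bound for $\beta>\mu$ (Theorem 4.1 and Example 4.1).
- (v) If $\mathbb H=\mathbb R^n$, $K$ is bounded, $\Phi$ is polyhedral and $F$ is monotone with piecewise polyhedral graph, then $\|x_\beta-\bar x\|=O(\beta)$. This order is optimal (Theorem 4.2 and Example 4.3).

We make no claim about the cost of evaluating (1.2). Section 2 collects preliminaries, Section 3 identifies the limit, and Section 4 contains the error bounds.

## 2. PRELIMINARIES

Put $\Gamma=\{p=(y,v):y\in K,\ v\in F(y)\}$ and
$$\ell_p(x)=\langle v,x-y\rangle+\Phi(x)-\Phi(y).$$
The set of *Minty solutions* is the closed convex set
$$S=\{x:\ell_p(x)\le0\ \ \forall p\in\Gamma\}=\{x:h_0(x)=0\}.$$

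**Definition 2.1.** Let $(y,v)$ and $(y',v')$ range over the graph of $F$. The mapping $F$ is

- (i) *monotone* if $\langle v-v',y-y'\rangle\ge0$;
- (ii) *strongly monotone with modulus $\mu>0$* if $\langle v-v',y-y'\rangle\ge\mu\|y-y'\|^2$;
- (iii) *paramonotone* if it is monotone and $\langle v-v',y-y'\rangle=0$ implies $v'\in F(y)$.

It is *$\Phi$-pseudomonotone* if $\ell_p(y')\ge0$ implies $\ell_{p'}(y)\le0$ for all $p=(y,v)$ and $p'=(y',v')$ in $\Gamma$.

Monotone mappings are $\Phi$-pseudomonotone. Convex subdifferentials and strictly monotone mappings are paramonotone [9].

**Lemma 2.1** ([14], Lemma 3.5(i) and its proof). *Every point of $S$ solves (1.1). If $F$ is $\Phi$-pseudomonotone, then $S$ is the whole solution set.*

For $\gamma>0$, call $f$ *$\gamma$-convex* if $f-\gamma\|\cdot\|^2$ is convex. If $f$ is also proper and lower semicontinuous, it has a unique minimizer $x_f$, and
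$$f(x)\ge f(x_f)+\gamma\|x-x_f\|^2\qquad\forall x.\tag{2.1}$$
The function $h_\beta$ is nonnegative, lower semicontinuous and $\beta$-convex. When it is proper, we denote its minimizer by $x_\beta$ and its minimum by $m(\beta)$. Then (1.3) is convex and differentiable, with gradient $2\lambda(x-z)$, where $z$ attains the infimum in (1.3) [14, Theorem 3.3]. Its only stationary point is $x_\beta$.

**Definition 2.2.** If $S$ is nonempty and bounded, put $R_S(x)=\sup_{s\in S}\|x-s\|^2$. The minimizer $c_S$ of this $1$-convex function is the *Chebyshev center* of $S$, and $r_S=R_S(c_S)^{1/2}$ is its *radius*. Since projection onto $S$ does not increase $R_S$, we have $c_S\in S$.

Let $\mathcal P$ be the set of finitely supported probability measures on $\Gamma$. For $\pi\in\mathcal P$, write
$$\ell_\pi=E_\pi\ell_p,\qquad y_\pi=E_\pi y,\qquad\operatorname{Var}\pi=E_\pi\|y-y_\pi\|^2.$$

**Definition 2.3.** A measure $\pi\in\mathcal P$ is an *expected solution* if $\ell_\pi\ge0$ on $K$. A sequence $(\pi_k)$ in $\mathcal P$ is *solving* if $\liminf_k\ell_{\pi_k}(z)\ge0$ for every $z\in K$.

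**Remark 2.1.** For $\Phi=\delta_K$, expected solutions are those of Zhang et al. [16]. They are closely related to the accuracy certificates of [11], and their duality with Minty solutions is discussed in [1]. The next two lemmas are standard arguments from this setting; see also [7].

**Lemma 2.2.** *Let $(g_p)_{p\in\Gamma}$ be lower semicontinuous convex functions with effective domain $K$ and bounded sublevel sets. If $\sup_pg_p(x)>a$ for every $x$, then $E_\pi g_p\ge a$ on $\mathbb H$ for some $\pi\in\mathcal P$.*

*Proof.* The weakly compact sets $\{g_p\le a\}$ have empty intersection. Hence so do finitely many of them, indexed by $p_1,\dots,p_N$. The convex set
$$\{b\in\mathbb R^N:\text{ some }x\in K\text{ has }g_{p_i}(x)\le b_i\text{ for all }i\}$$
misses $(-\infty,a)^N$. A separating functional, after normalization, gives the weights of $\pi$. ∎

**Lemma 2.3.** *Let $F$ be monotone. Then $\ell_\pi(y_\pi)\le0$ for all $\pi\in\mathcal P$, and $y_\pi\in S$ for every expected solution $\pi$. If $K$ is bounded, then $S\neq\emptyset$.*

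*Proof.* Monotonicity gives $\ell_p(y')\le-\ell_{p'}(y)$. Averaging over $p'$ and using convexity, we get $\ell_p(y_\pi)\le-\ell_\pi(y)$. This proves the second assertion. Averaging next over $p$ gives $\ell_\pi(y_\pi)\le-\ell_\pi(y_\pi)$, which proves the first.

If $K$ is bounded and $S=\emptyset$, then $\inf h_0>0$ by weak compactness. Lemma 2.2 gives $\pi$ with $\inf\ell_\pi>0$, contradicting the first assertion. ∎

**Lemma 2.4** (Hoffman [8]). *Fix a finite system of linear equations and nonstrict inequalities in a Euclidean space. If there are points with arbitrarily small residual, the system is consistent. In that case the distance from any point to the solution set is at most a constant times its residual.*

The consistency assertion holds because linear images of polyhedra are closed.

## 3. THE SELECTED SOLUTION

### 3.1. Strong convergence

We use two assumptions.

- **(A1)** $S\ne\emptyset$.
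- **(A2)** $C_0:=h_{\beta_0}(x_0)<+\infty$ for some $\beta_0>0$ and $x_0\in K$.

Assumption (A1) holds for every solvable $\Phi$-pseudomonotone problem. Assumption (A2) says exactly that $x_\beta$ is defined for small $\beta$, and it can be written as
$$\ell_p(x_0)\le C_0-\beta_0\|x_0-y\|^2\qquad\forall p\in\Gamma.\tag{3.1}$$
If $K$ is bounded, (A1) implies (A2) for every $\beta_0$.

The function that governs the selection is
$$R(x)=\sup\Big\{\limsup_{k\to\infty}E_{\pi_k}\|x-y\|^2:(\pi_k)\text{ is solving}\Big\}.$$

**Lemma 3.1.** *Under (A1) and (A2),*
$$R(x)=\inf_{t>0,\ z\in K}\ \sup_{p\in\Gamma}\{\|x-y\|^2+t\ell_p(z)\}.\tag{3.2}$$
*The function $R$ is finite, continuous and $1$-convex. Moreover, $S$ is bounded and $h_\beta\ge\beta R\ge\beta R_S$ for all $\beta>0$.*

*Proof.* Let $G(x)$ be the right side of (3.2). Taking $y=z$ gives $G\ge0$. Taking $t=2/\beta_0$ and $z=x_0$ gives $G(x)\le2\|x-x_0\|^2+2C_0/\beta_0$. Averaging along a solving sequence shows that $R\le G$.

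For the reverse inequality, apply Lemma 2.2 to $g_p(z)=\|x-y\|^2+k\ell_p(z)+\|z\|^2/k$. We obtain $\pi_k$ with
$$E_{\pi_k}\|x-y\|^2+k\ell_{\pi_k}(z)+\|z\|^2/k\ge G(x)-1/k\qquad\forall z\in K.$$
With $z=x_0$, this and (3.1) show that $E_{\pi_k}\|x_0-y\|^2$ is bounded. Dividing by $k$, we then see that $(\pi_k)$ is solving. With $z\in S$, we get $\liminf_kE_{\pi_k}\|x-y\|^2\ge G(x)$. Hence $R=G$.

The function $R-\|\cdot\|^2$ is a supremum of upper limits of affine functions, so it is convex. It is locally bounded and hence continuous. The choice $t=1/\beta$, $z=x$ gives $h_\beta\ge\beta R$ on $K$, and $h_\beta=+\infty$ elsewhere. By Lemma 2.1, each $s\in S$ carries a Dirac measure that is an expected solution. Thus $R(x)\ge\|x-s\|^2$ for all $s\in S$. ∎

**Definition 3.1.** Under (A1) and (A2), let $\bar x$ be the unique minimizer of $R$ on $S$, and put $\rho=R(\bar x)^{1/2}$.

**Lemma 3.2.** *Under (A1) and (A2), for each $\varepsilon>0$ there is $d\in\mathbb H$ such that*
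$$\limsup_{\beta\downarrow0}\ h_\beta(\bar x+\beta d)/\beta\le\rho^2+\varepsilon.$$

*Proof.* By (3.2), there are $t>0$ and $z\in K$ with $\|\bar x-y\|^2+t\ell_p(z)\le\rho^2+\varepsilon/2$ on $\Gamma$. Choose $\sigma>0$ with $\sigma C_0\le\varepsilon/2$, and put $d=t(z-\bar x)+\sigma(x_0-\bar x)$.

For small $\beta$, the point $x=\bar x+\beta d$ is a convex combination of $\bar x$, $z$ and $x_0$. Since $\ell_p(\bar x)\le0$, we have $\ell_p(x)/\beta\le t\ell_p(z)+\sigma\ell_p(x_0)$. By (3.1),
$$\frac{\ell_p(x)}\beta+\|x-y\|^2\le\rho^2+\varepsilon+2\beta\langle d,\bar x-y\rangle+\beta^2\|d\|^2-\sigma\beta_0\|x_0-y\|^2.$$
The supremum of the right side over $y\in\mathbb H$ is $\rho^2+\varepsilon+O(\beta)$. ∎

**Theorem 3.1.** *Under (A1) and (A2), $x_\beta\to\bar x$ strongly and $m(\beta)/\beta\to\rho^2$ as $\beta\downarrow0$.*

*Proof.* Lemma 3.2 gives $\limsup m(\beta)/\beta\le\rho^2$. Since $R(x_\beta)\le m(\beta)/\beta$ and $R$ is coercive, $x_\beta$ stays bounded. Also $h_0(x_\beta)\le m(\beta)\to0$. By weak lower semicontinuity, every weak cluster point lies in $S$ and has $R\le\rho^2$. Hence $x_\beta\to\bar x$ weakly.

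Take $g\in\partial R(\bar x)$. By $1$-convexity,
$$m(\beta)/\beta\ge R(x_\beta)\ge\rho^2+\langle g,x_\beta-\bar x\rangle+\|x_\beta-\bar x\|^2.$$
Both assertions follow. ∎

**Remark 3.1.** Identifying a limit through the variational limit of rescaled functions is Attouch's viscosity method [2]. The min–max form of $\rho^2$ is analogous to Gol'shtein's formula for the derivative of an optimal value (see [3, Section 4.3]). Here the relevant function is $R$, and no compactness or monotonicity is required.

**Theorem 3.2.** *Assume (A1) and (A2). Let $\beta_0\ge\beta_1\ge\beta_2\ge\cdots>0$ satisfy $\beta_k\to0$ and $\sum\beta_k=\infty$. For any $\lambda>0$ and $x^1\in\mathbb H$, the iterates*
$$x^{k+1}=x^k-\frac1{2\lambda}\nabla\varphi_{h,\beta_k,\lambda}(x^k)$$
*converge strongly to $\bar x$.*

*Proof.* Fix $\varepsilon>0$, take $d$ from Lemma 3.2, and put $z_k=\bar x+\beta_kd$. By Theorem 3.1, $h_{\beta_k}(z_k)-m(\beta_k)\le2\varepsilon\beta_k$ for large $k$. Set
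$$a_k=\|x^k-z_k\|,\qquad\tau_k=\frac{\beta_k}{\lambda+\beta_k},\qquad\eta_k=\|z_{k+1}-z_k\|.$$
Then $\sum\tau_k=\infty$ and $\sum\eta_k<\infty$.

The point $x^{k+1}$ minimizes the $(\lambda+\beta_k)$-convex function $h_{\beta_k}+\lambda\|\cdot-x^k\|^2$. By (2.1), for large $k$,
$$\|x^{k+1}-z_k\|^2\le(1-\tau_k)a_k^2+2\varepsilon\tau_k.$$
Thus $a_{k+1}\le\max\{a_k,\sqrt{2\varepsilon}\}+\eta_k$, so $(a_k)$ is bounded. Consequently $a_{k+1}^2\le(1-\tau_k)a_k^2+2\varepsilon\tau_k+C\eta_k$ for some $C$. Iterating from an arbitrarily large index gives $\limsup a_k^2\le2\varepsilon$. Since $z_k\to\bar x$ and $\varepsilon$ is arbitrary, $x^k\to\bar x$. ∎

### 3.2. Monotone mappings

**Theorem 3.3.** *Let $F$ be monotone, and assume (A1) and (A2).*

- (i) *The largest value of $\limsup_k\operatorname{Var}\pi_k$ over solving sequences is $\rho^2$. If $(\pi_k)$ is solving and $\operatorname{Var}\pi_k\to\rho^2$, then $y_{\pi_k}\to\bar x$ strongly.*
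- (ii) *For all $x\in\mathbb H$ and $\beta,\lambda>0$,*
$$h_\beta(x)\ge\beta\rho^2+\beta\|x-\bar x\|^2,\qquad\varphi_{h,\beta,\lambda}(x)\ge\beta\rho^2+\frac{\beta\lambda}{\beta+\lambda}\|x-\bar x\|^2.$$

*Proof.* (i) We have $E_\pi\|x-y\|^2=\operatorname{Var}\pi+\|x-y_\pi\|^2$. Every solving sequence therefore satisfies
$$\limsup_k\big(\operatorname{Var}\pi_k+\|\bar x-y_{\pi_k}\|^2\big)\le\rho^2.$$
It remains to find one whose variance tends to $\rho^2$. Lemma 2.2 gives $\pi_\beta$ with
$$\ell_{\pi_\beta}(z)+\beta E_{\pi_\beta}\|z-y\|^2\ge m(\beta)-\beta^2\qquad\forall z\in K.$$
Taking $z=x_0$ and using (3.1), we see that the second moments stay bounded as $\beta\downarrow0$. Hence $(\pi_\beta)$ is solving along any sequence $\beta\downarrow0$. Taking $z=y_{\pi_\beta}$ and using Lemma 2.3, we get $\operatorname{Var}\pi_\beta\ge m(\beta)/\beta-\beta$, and the right side tends to $\rho^2$.

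(ii) This sequence shows that $R(x)\ge\rho^2+\|x-\bar x\|^2$. Lemma 3.1 gives the first inequality. Substituting it in (1.3) and minimizing over $z\in\mathbb H$ gives the second. ∎

**Remark 3.2.** Part (ii) is a counterpart of the lower bound in [14, Theorem 4.2] for merely monotone mappings. For $F=0$ and $\Phi=\delta_K$ with $K\subset\mathbb R^n$ compact, part (i) reduces to the known identity between maximal variance and squared circumradius (see [10]).

If $F$ is monotone and $K$ is compact, then (A1) and (A2) hold by Lemma 2.3.

**Theorem 3.4.** *For monotone $F$, the following are equivalent:*

- (i) *$F$ is paramonotone;*
- (ii) *for every $\Phi$ with compact domain, $\bar x$ is the Chebyshev center of the solution set of (1.1).*

*In this case $\rho=r_S$ for every such $\Phi$.*

*Proof.* (i)$\Rightarrow$(ii). Fix $s\in S$ and $u\in F(s)$ with $-u\in\partial\Phi(s)$. For $p\in\Gamma$,
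$$-\ell_p(s)=\langle v-u,y-s\rangle+\big[\Phi(y)-\Phi(s)+\langle u,y-s\rangle\big],$$
and both terms are nonnegative. If $\ell_p(s)=0$, both vanish. Then $u\in F(y)$ and $-u\in\partial\Phi(y)$, so $y\in S$.

The set $\Gamma$ is compact, and $p\mapsto\ell_p(s)$ is upper semicontinuous. Hence, for each $\varepsilon>0$, there is $\eta>0$ such that $\ell_p(s)\le-\eta$ whenever $\operatorname{dist}(y,S)\ge\varepsilon$. Taking $z=s$ and $t$ large in (3.2) gives $R(x)\le(R_S(x)^{1/2}+\varepsilon)^2$. With Lemma 3.1 this yields $R=R_S$. Thus $\bar x=c_S$ and $\rho=r_S$.

(ii)$\Rightarrow$(i). Suppose that $v_i\in F(y_i)$ for $i=0,1$, that $\langle v_1-v_0,y_1-y_0\rangle=0$, and that $v_1\notin F(y_0)$. Replace $v_0$ by the point of $F(y_0)\cap[v_0,v_1]$ nearest to $v_1$. Put
$$y^*=\tfrac12(y_0+y_1),\qquad v^*=\tfrac12(v_0+v_1),\qquad a=\|y_1-y^*\|>0.$$
The compact convex sets $F(y_0)$ and $[v^*,v_1]$ are disjoint. Choose $g$ with $\|g\|<a$ and
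$$\langle v,g\rangle>\max\{\langle v^*,g\rangle,\langle v_1,g\rangle\}\qquad\forall v\in F(y_0).$$
Define $K=\operatorname{conv}\{y_0,y_1,y^*-g\}$ and
$$\Phi(z)=\max\{\langle v^*,y^*-z\rangle,\langle v_1,y^*-z\rangle\}+\delta_K(z).$$
The two affine pieces agree on $[y_0,y_1]$.

Let $\pi$ give mass $1/2$ to each $(y_i,v_i)$. Then $\ell_\pi(z)=\langle v^*,z-y^*\rangle+\Phi(z)\ge0$, so $\pi$ is an expected solution. Hence $y^*\in S$ and $R\ge\operatorname{Var}\pi=a^2$. Since $K$ lies in the closed ball of radius $a$ about $y^*$, we also have $R(y^*)\le a^2$. Therefore $\bar x=y^*$.

Next, $\ell_{(y_1,v_1)}(z)=\langle v_1,z-y^*\rangle+\Phi(z)\ge0$, so $y_1\in S$. For every $v\in F(y_0)$, monotonicity and the choice of $g$ give
$$\ell_{(y_0,v)}(y^*-g)=\tfrac12\langle v-v_1,y_1-y_0\rangle-\langle v,g\rangle+\max\{\langle v^*,g\rangle,\langle v_1,g\rangle\}<0.$$
Hence $y_0\notin S$.

The only points of $K$ at distance $a$ from $y^*$ are $y_0$ and $y_1$. Thus $y_1$ is the unique farthest point of the compact set $S$ from $y^*$. Moving $y^*$ slightly toward $y_1$ decreases $R_S$. So $c_S\ne\bar x$, and (ii) fails. ∎

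**Example 3.1.** Let $F$ be affine with skew linear part, and let $\Phi=\delta_K$, where $K$ is a polytope whose vertices lie on a sphere with center $o$ and radius $a$. Here $\ell_{(y,F(y))}$ is affine in $y$. Any distribution on the vertices with mean $s\in S$ is therefore an expected solution, and its variance is $a^2-\|s-o\|^2$. Every $\pi\in\mathcal P$ satisfies $\operatorname{Var}\pi\le a^2-\|y_\pi-o\|^2$. By Theorem 3.3, $\bar x$ is the projection of $o$ onto $S$. In a matrix game, $\bar x$ is thus the equilibrium of least norm.

**Example 3.2.** In Theorem 3.4, "compact" cannot be replaced by "closed and bounded". On $\mathbb R\times\ell^2$, take the paramonotone mapping $F(\eta,y)=(0,(y_k/k)_k)$ and $\Phi=\delta_K$ with $K=\{\|y\|\le\eta\le1\}$. Then $S=[0,1]\times\{0\}$. By symmetry, $x_\beta$ has the form $(\xi,0)$. For $0\le\xi\le1$,
$$h_\beta(\xi,0)/\beta=\max_{0\le\eta\le1}\{(\xi-\eta)^2+\eta^2\}=(1-\xi)^2+1.$$
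Hence $x_\beta=(1,0)$ for all $\beta$, while $c_S=(1/2,0)$.

## 4. ERROR BOUNDS

We first show that, for monotone mappings, the restriction on $\beta$ in [14] cannot be relaxed if $x_\beta$ is to be an exact solution for all $\Phi$.

**Proposition 4.1.** *Let $F$ be monotone and $\beta>0$. Then $x_\beta$ solves (1.1) for every $\Phi$ with compact domain if and only if $F$ is strongly monotone with modulus $\beta$.*

*Proof.* Sufficiency follows from [14, Theorem 3.4]. Conversely, suppose that $v_i\in F(y_i)$, $e=y_1-y_0$, and
$$0<\varepsilon<\beta\|e\|^2-\langle v_1-v_0,e\rangle.$$
Write $y_t=y_0+te$. Let $K=[y_0,y_1]$ and $\Phi(y_t)=t(\varepsilon-\langle v_0,e\rangle)$. For $p=(y_t,v)\in\Gamma$ we have $\ell_p(y_\xi)=\sigma(\xi-t)$, where $\sigma=\langle v-v_0,e\rangle+\varepsilon$. If $t>0$, then $\sigma\ge\varepsilon$. Hence $S=\{y_0\}$.

The point $(y_1,v_1)$ shows that $h_\beta(y_0)>0$. Every maximizer in (1.2) at $x=y_0$ therefore has $t>0$ and $\sigma<\beta\|e\|^2t$. The corresponding slope at $\xi=0$ is $\sigma-2\beta\|e\|^2t<0$. Since $\Gamma$ is compact, $h_\beta(y_\xi)$ has a negative right derivative at $0$. Thus $x_\beta\ne y_0$. ∎

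**Theorem 4.1.** *Let $K$ be bounded and $S\ne\emptyset$, and put $D=\sup_{y\in K}\operatorname{dist}(y,S)$. Suppose that, for some $\mu>0$ and $\nu\in\{1,2\}$,*
$$\langle v,y-c_S\rangle+\Phi(y)-\Phi(c_S)\ge\mu\operatorname{dist}(y,S)^\nu\qquad\forall(y,v)\in\Gamma.\tag{4.1}$$

- (i) *If $\nu=2$, $S=\{x^*\}$ and $\beta\ge\mu$, then $\|x_\beta-x^*\|\le D\sqrt{(1-\mu/\beta)/2}$.*
- (ii) *If $\nu=2$ and $0<\beta<\mu$, then $\|x_\beta-c_S\|\le r_S\sqrt{\beta/(2(\mu-\beta))}$.*
- (iii) *If $\nu=1$, $\beta>0$ and $\beta(2r_S+D)\le\mu$, then $x_\beta=c_S$.*

*Proof.* Apply (2.1) to $h_\beta$ and to $R_S$, and use $h_\beta\ge\beta R_S$. This gives
$$h_\beta(c_S)\ge m(\beta)+\beta\|x_\beta-c_S\|^2\ge\beta r_S^2+2\beta\|x_\beta-c_S\|^2.$$
Since $\|c_S-y\|\le r_S+\operatorname{dist}(y,S)$, condition (4.1) yields
$$2\|x_\beta-c_S\|^2\le\max_{0\le d\le D}\{2r_Sd+d^2-\mu d^\nu/\beta\}.$$
The three assertions follow by bounding this maximum. ∎

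**Remark 4.1.** In case (i), (4.1) is the hypothesis of [14, Theorem 4.2], and the bound covers the parameters excluded there. Case (iii) applies to every linear program over a polytope, by Lemma 2.4. For small $\beta$, the stationary point of (1.3) is then exactly the Chebyshev center of the optimal face.

**Example 4.1.** The bound in (i) is attained for all $\beta>\mu>0$. Put $\theta=\mu/\beta$, $\xi=\sqrt{(1-\theta)/2}$ and $a=2\xi/(2-\theta)<1$. In $\mathbb R^2$, take $F=\mu I$ and $\Phi=\delta_K$, where $K$ has vertices $0$ and $(a,\pm\sqrt{1-a^2})$. Then $x^*=0$ and $D=1$. The supremum in (1.2) is attained at a vertex, so
$$h_\beta(t,0)/\beta=t^2+\max\{0,\,2\xi^2-2\xi t\}\qquad(0\le t\le a).$$
This is least at $t=\xi$. By symmetry, $x_\beta=(\xi,0)$.

**Example 4.2.** The order $\sqrt\beta$ in (ii) is attained, even for a linear symmetric mapping. In $\mathbb R^3$, let $F(y)=(0,0,y_3)$ and $\Phi=\delta_K$, where
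$$K=\{y:\ |y_1|\le1,\ y_2\ge0,\ 0\le y_3\le1,\ y_1^2+y_2^2\le(1+y_3)^2\}.$$
Then $S$ is a half-disc with $c_S=0$, and (4.1) holds with $\nu=2$ and $\mu=1/2$. Let $\beta\le1/3$, $\tau=1/\beta-2$ and $w(\zeta)=\sqrt{2\zeta+\zeta^2}$. Averaging over the points $(\pm1,w(1/\tau),1/\tau)$ gives
$$h_\beta(x)/\beta\ge1+1/\tau-2x_2\sqrt{3/\tau}\qquad\forall x\in K.$$

Now put $\xi=(2\tau)^{-1/2}$. On $K$ we have $y_1^2+y_2^2-1\le\min\{y_2^2,w(y_3)^2\}$. Hence
$$h_\beta(0,\xi,0)/\beta\le1+\xi^2+\max_{0\le\zeta\le1}\{2\zeta-\tau\zeta^2-2\xi w(\zeta)\}=1+\frac1{2\tau}.$$
The last equality follows from $w(\zeta)\ge\sqrt{2\zeta}$ and $2u-u^2\le2\sqrt u$, with $u=\tau\zeta$. Comparing the two estimates, we get $\|x_\beta\|\ge1/(4\sqrt{3\tau})\ge\sqrt\beta/7$.

For polyhedral data the square root disappears, with no growth condition and no paramonotonicity. The next theorem covers, in particular, monotone affine variational inequalities over polytopes, with or without an $\ell^1$ term.

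**Theorem 4.2.** *Let $\mathbb H=\mathbb R^n$. Suppose that $F$ is monotone, its graph is a finite union of convex polyhedra, $\operatorname{epi}\Phi$ is a convex polyhedron, and $K$ is bounded. Then there is a constant $C$, depending on $F$ and $\Phi$, such that*
$$\|x_\beta-\bar x\|\le C\beta\qquad\forall\beta>0.$$

*Proof.* Suppose not. Since $K$ is bounded, $\|x_\beta-\bar x\|/\beta\to\infty$ along some sequence $\beta\downarrow0$. We pass to subsequences freely and write $x=x_\beta$. The letters $C$ and $\kappa$ denote positive constants independent of $\beta$. By Theorem 3.1, $x\to\bar x$ and $m(\beta)=O(\beta)$.

The function $\Phi$ is Lipschitz on $K$. The set $\Gamma$ is a finite union of polytopes, on each of which $\Phi(y)$ is affine. On such a polytope, $p\mapsto\ell_p(z)$ is quadratic with quadratic part $-q$, where $q(y,v)=\langle y,v\rangle$. By monotonicity, $q\ge0$ on the direction space of the polytope.

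The set $S=\{y:0\in F(y)+\partial\Phi(y)\}$ is bounded, convex and a finite union of polyhedra, so it is a polytope. If $(s,u)$ solves (1.1), then $\ell_{(s,u)}$ is both nonnegative and nonpositive on $S$. Hence $\Phi$ is affine on $S$.

*Step 1. Optimality conditions.* Write $\operatorname{epi}\Phi=\{Z:\langle a_k,Z\rangle\le b_k\ \forall k\}$, and put $X=(x,\Phi(x))$ and $\bar X=(\bar x,\Phi(\bar x))$. The point $X$ minimizes the convex function
$$(z,\tau)\mapsto\max_{p\in\Gamma}\{\langle v,z-y\rangle+\tau-\Phi(y)+\beta\|z-y\|^2\}$$
over $\operatorname{epi}\Phi$. Let $I$ index the constraints active at $X$. By the subdifferential formula for a maximum over a compact set, there are maximizers $p_j=(y_j,v_j)$, convex weights $w_j$, and multipliers $\theta_k\ge0$ such that
$$\sum_jw_j(v_j,1)+\sum_{k\in I}\theta_ka_k=2\beta(\tilde y-x,0),\qquad\tilde y=\sum_jw_jy_j.\tag{4.2}$$
This condition involves the $p_j$ only through $\sum w_jp_j$. We may therefore take at most $2n+1$ points $p_j$, each extreme in the convex hull of the set of maximizers. They satisfy
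$$\ell_{p_j}(x)+\beta\|x-y_j\|^2=m(\beta).\tag{4.3}$$

Each $p_j$ lies in the relative interior of a face $\Sigma_j$ of one of the polytopes. Let $V_j$ be the direction space of $\Sigma_j$. The form $q$ is positive definite on $V_j$. Indeed, along a nonzero direction with $q=0$, the maximized function would be convex and hence constant near $p_j$, contradicting extremality.

We may assume that $I$, the number of points and the faces $\Sigma_j$ are fixed, and that $p_j\to p_j^*=(y_j^*,v_j^*)$. The constraints in $I$ are then active at $\bar X$. By (4.3), $\ell_{p_j^*}(\bar x)=0$. Stationarity of $p_j$ along $V_j$ also passes to the limit, so $\ell_p(\bar x)=-q(p-p_j^*)$ on $\Sigma_j$. Equivalently,
$$\ell_p(z)=\ell_{p_j^*}(z)+\langle v-v_j^*,z-\bar x\rangle-q(p-p_j^*)\qquad(p\in\Sigma_j,\ z\in K).\tag{4.4}$$
By (4.4), stationarity of $p_j$ reads
$$\langle u,x-\bar x\rangle=\langle y_j-y_j^*,u\rangle+\langle v_j-v_j^*,\eta\rangle+2\beta\langle x-y_j,\eta\rangle\qquad\forall(\eta,u)\in V_j.\tag{4.5}$$
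Put $e_j=\|p_j-p_j^*\|$ and $d_j=\langle v_j-v_j^*,x-\bar x\rangle$. Taking $(\eta,u)=p_j-p_j^*$ in (4.5) gives
$$\kappa e_j^2-C\beta e_j\le d_j\le C(e_j+\beta)e_j.\tag{4.6}$$

We also need the estimate
$$\langle v_j-v_j^*,s-\bar x\rangle\le Ce_j|\ell_{p_j^*}(s)|\qquad\forall s\in S.\tag{4.7}$$
The function $\ell_{p_j^*}$ is affine on the polytope $S$ and vanishes at $\bar x$. Lemma 2.4 gives $s'\in S$ with $\ell_{p_j^*}(s')=0$ and $\|s-s'\|\le C|\ell_{p_j^*}(s)|$. In (4.4), take $z=s'$ and $p=p_j^*+t(p_j-p_j^*)$. The left side is nonpositive. Dividing by $t$ and letting $t\downarrow0$ gives $\langle v_j-v_j^*,s'-\bar x\rangle\le0$, and (4.7) follows.

*Step 2. A first estimate.* Put $\bar e=\sum w_je_j$. Let $W$ be the solution set of the fixed system
$$w'\ge0,\quad\theta'\ge0,\quad\sum_jw_j'=1,\quad\sum_jw_j'(v_j^*,1)+\sum_{k\in I}\theta_k'a_k=0.$$
By (4.2), the residual of $(w,\theta)$ is $O(\bar e+\beta)$, which tends to zero. Lemma 2.4 gives $(w',\theta')\in W$ at distance $O(\bar e+\beta)$ from $(w,\theta)$. For $z\in K$,
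$$\sum_jw_j'\ell_{p_j^*}(z)=-\sum_{k\in I}\theta_k'\langle a_k,(z,\Phi(z))-\bar X\rangle\ge0.$$
Thus the weights $w_j'$ on the points $p_j^*$ form an expected solution. Its mean $s=\sum w_j'y_j^*$ lies in $S$ by Lemma 2.3, and $\sum w_j'\|\bar x-y_j^*\|^2\le\rho^2$. Therefore
$$\|s-\tilde y\|\le C(\bar e+\beta),\qquad\sum_jw_j\|\bar x-y_j\|^2\le\rho^2+C(\bar e+\beta).$$

By (4.2) and (4.3), $x$ minimizes the $\beta$-convex function $\sum w_j(\ell_{p_j}+\beta\|\cdot-y_j\|^2)$, with value $m(\beta)$. Theorem 3.3 gives $m(\beta)\ge\beta\rho^2$. Apply (2.1) at $\bar x$, and use $\ell_{p_j}(\bar x)\le-\kappa e_j^2$. We obtain
$$\kappa\bar e^{\,2}+\beta\|x-\bar x\|^2\le C\beta(\bar e+\beta).$$
Hence $\bar e=O(\beta)$ and $\|x-\bar x\|=O(\sqrt\beta)$. Since $d_j\le e_j\|x-\bar x\|$, (4.6) gives $e_j=O(\sqrt\beta)$ for every $j$. With (4.3) and (4.4), we conclude that
$$\|s-\tilde y\|=O(\beta),\qquad\ell_{p_j^*}(x)=O(\beta)\quad\forall j.\tag{4.8}$$

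*Step 3. We show that $\|x-\tilde y\|=O(\beta)$ and that every $e_j$ is $O(\beta)$.* We may assume that each index satisfies either $e_j=O(\beta)$, in which case we call it *small*, or $e_j/\beta\to\infty$. Let $U\subset\mathbb R^{n+1}$ be the fixed subspace spanned by

- the vectors $(v_j^*,1)$ for all $j$;
- the vectors $a_k$ for $k\in I$;
- the vectors $(u,0)$ with $(\eta,u)\in V_j$ and $j$ small.

By (4.8), the definition of $I$, and (4.5), each of these vectors has inner product $O(\beta)$ with $X-\bar X$. The orthogonal projection $(g,\gamma)$ of $X-\bar X$ onto $U$ is therefore $O(\beta)$.

Put $Y=(s,\Phi(s))+(g,\gamma)-X$. It differs from $(s,\Phi(s))-\bar X$ by a vector orthogonal to $U$. Thus $\langle a_k,Y\rangle\le0$ for $k\in I$, and
$$\langle(v_j,1),Y\rangle=\big[\ell_{p_j^*}(s)+\langle v_j-v_j^*,s-\bar x\rangle\big]+\big[\langle v_j-v_j^*,g\rangle-d_j\big].$$
By (4.7), the first bracket is at most $(1-Ce_j)\ell_{p_j^*}(s)$, which is eventually nonpositive. The second bracket vanishes if $j$ is small, by the definition of $U$. Otherwise (4.6) bounds it by $C\beta e_j-\kappa e_j^2$, which is eventually negative.

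Taking the inner product of (4.2) with $Y$ now gives $\langle\tilde y-x,s+g-x\rangle\le0$. Hence
$$\|\tilde y-x\|\le\|\tilde y-s-g\|=O(\beta).$$
By (4.8), $\|x-s\|=O(\beta)$ and $\ell_{p_j^*}(s)=O(\beta)$. Then (4.7) gives $d_j\le C\beta e_j$. By (4.6), $e_j=O(\beta)$ and $d_j=O(\beta^2)$ for every $j$. It follows from (4.4) that
$$\ell_{p_j}(x)=\langle(v_j^*,1),X-\bar X\rangle+O(\beta^2).\tag{4.9}$$

*Step 4. A linear system for the limit.* Consider the following fixed system in the unknowns $(z,Z,\omega,w',\theta')$:
$$(w',\theta')\in W,\qquad z=\sum_jw_j'y_j^*,\qquad\langle a_k,Z\rangle=0\quad(k\in I),$$
$$\langle(v_j^*,1),Z\rangle+\|y_j^*\|^2-2\langle z,y_j^*\rangle=\omega\quad\forall j.\tag{4.10}$$
By (4.2), (4.3), (4.9) and Step 3, the point
$$\big(x,\ (X-\bar X)/\beta,\ m(\beta)/\beta-\|x\|^2,\ w,\ \theta\big)$$
has residual $O(\beta)$. By Lemma 2.4, it lies within $O(\beta)$ of an exact solution.

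All exact solutions have the same component $z$. To see this, subtract the equations (4.10) for two solutions, multiply the $j$th difference by the difference of the $j$th weights, and sum. The terms in $\omega$ cancel because both weight vectors sum to one. The terms in $Z$ cancel by the definition of $W$ and the equations $\langle a_k,Z\rangle=0$. What remains is $\|z_1-z_2\|^2=0$.

Hence $\|x-z\|=O(\beta)$ for a fixed point $z$. Since $x\to\bar x$, we have $z=\bar x$. This contradicts the choice of the sequence. ∎

**Example 4.3.** The order in Theorem 4.2 is attained. Let $F(y)=(0,y_2)$ and $\Phi=\delta_K$, where $K=\operatorname{conv}\{(0,-1),(2,1),(-2,1)\}$. For $\beta\le1/3$, $\tau=1/\beta-2$ and $|\xi|\le1$,
$$h_\beta(0,\xi)/\beta=1+\xi^2+\max_{|\eta|\le1}\{(2+\tau\xi)\eta-\tau\eta^2\}.$$
At $\xi=-2/(\tau+4)$ the maximizer is $\eta=4/(\tau(\tau+4))$, and the derivative $2\xi+\tau\eta$ vanishes. By symmetry, $x_\beta=(0,-2\beta/(1+2\beta))$, and $\bar x=0$.

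**Remark 4.2.** Fixing active faces and then applying Hoffman's bound is a familiar method for polyhedral problems; see Robinson [13]. His upper Lipschitz theorem does not apply directly here, because $\beta$ multiplies the unknowns and the weights multiply the moving points $p_j$. Steps 2 and 3 deal with these products. Example 4.2 shows that polyhedrality of $\Phi$ cannot be dropped.

## REFERENCES

1. I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.
2. H. Attouch, Viscosity solutions of minimization problems, *SIAM J. Optim.*, **6** (1996), 769–806.
3. J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.
4. F. E. Browder, Existence and approximation of solutions of nonlinear variational inequalities, *Proc. Nat. Acad. Sci. USA*, **56** (1966), 1080–1086.
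5. C. Charitha, J. Dutta and D. R. Luke, Lagrange multipliers, (exact) regularization and error bounds for monotone variational inequalities, *Math. Program.*, **161** (2017), 519–549.
6. J. H. Fan and X. G. Wang, Gap functions and global error bounds for set-valued variational inequalities, *J. Comput. Appl. Math.*, **233** (2010), 2956–2965.
7. K. Fan, I. Glicksberg and A. J. Hoffman, Systems of inequalities involving convex functions, *Proc. Amer. Math. Soc.*, **8** (1957), 617–622.
8. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, **49** (1952), 263–265.
9. A. N. Iusem, On some properties of paramonotone operators, *J. Convex Anal.*, **5** (1998), 269–278.
10. T. Lim and R. J. McCann, Geometrical bounds for variance and recentered moments, *Math. Oper. Res.*, **47** (2022), 286–296.
11. A. Nemirovski, S. Onn and U. G. Rothblum, Accuracy certificates for computational problems with convex structure, *Math. Oper. Res.*, **35** (2010), 52–78.
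12. Yu. Nesterov and L. Scrimali, Solving strongly monotone variational and quasi-variational inequalities, *Discrete Contin. Dyn. Syst.*, **31** (2011), 1383–1396.
13. S. M. Robinson, Some continuity properties of polyhedral multifunctions, *Math. Programming Stud.*, **14** (1981), 206–214.
14. G. J. Tang and N. J. Huang, Gap functions and global error bounds for set-valued mixed variational inequalities, *Taiwanese J. Math.*, **17** (2013), 1267–1286.
15. N. Yamashita and M. Fukushima, Equivalent unconstrained minimization and global error bounds for variational inequality problems, *SIAM J. Control Optim.*, **35** (1997), 273–284.
16. B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer and T. Sandholm, Expected variational inequalities, *Proceedings of the 42nd International Conference on Machine Learning*, 2025.
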